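# Double Spending Forces Near-Linear Finality-Duration in Non-Linear Blockchains with the Largest-Descendants Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. proposed a non-linear blockchain in which each block holds one transaction and refers to two earlier blocks. Of two conflicting blocks, the one with fewer descendants is abandoned together with those descendants. For conflict-free executions they obtain throughput $s$ with finality-duration $O(s\log s)$, and they ask whether a better trade-off exists.

We study this question when the conflict rule is exercised. There are $m$ honest miners, and an adversary who mines $\beta m$ blocks per round and secretly owns a random $\beta$ fraction of the pending transactions. For constant $\beta\le 1/4$ and $\log^2m\le s\le cm/\log m$, we prove that the best finality-duration over all ways of choosing transactions and references is $\Theta(s/\log(m/s))$. Throughput $\Omega(m)$ requires finality-duration more than $m^{1+\beta/60}$, and $m^{1+\epsilon}$ suffices if $\beta$ is small enough in terms of $\epsilon$. The lower bounds hold for every reward scheme. The constructions use cooperating miners and empty blocks.

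## 1 Introduction

A non-linear blockchain stores its blocks in a directed acyclic graph (DAG), so that many miners can extend the ledger at once. A miner who appends a block verifies its ancestors. Each transaction is therefore verified gradually, as its descendants spread through the graph.

Chen, Xu, Gao, Sunny, Kasichainula and Shi [3] measure such a system by three properties. Verification is the fraction of miners who check a transaction. Scalability is the growth of the throughput with the number $m$ of miners. Finality-duration is the time until everyone has checked a transaction. They give a system with full verification, throughput $s$ and finality-duration $O(s\log s)$, where $s$ can be of order $m$. They leave open whether this trade-off can be improved.

Their analysis assumes that the blocks being extended have no conflicts. In that setting one expects a much shorter duration, of order $\log s$, since the set of descendants initially grows exponentially [10, 11]. But the system also has a rule for conflicts, the *largest-weighted descendants* (LWD) principle. The block with more descendants wins, and the loser is abandoned with everything built on it. Fast growth then has a price, because one double spend can destroy many honest blocks.

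**Our contributions.** We show that under LWD, a double-spending adversary of constant relative power makes a near-linear trade-off unavoidable.

Our model is synchronous, and a block has at most one transaction and two references. The adversary mines $\beta m$ blocks per round, where $\beta\le1/4$. It moves after the honest miners and may chain its own blocks within a round. Each pending transaction secretly belongs to it with probability $\beta$. Let $S(m,\beta,T)$ be the largest number of transactions per round that can be fully verified within $T$ rounds of their first inclusion. For large $m$ we prove the following.

1. For all $\beta$ and $T$, we have $S=O\big(T\log(2+\beta m/T)/\beta^2\big)$ (Theorem 1).
2. For constant $\beta$ and $T\le m^{1+\beta/60}$, we have $S\le 7m/(\beta\log m)$ (Theorem 2).
3. For $T\ge400\lceil\log m\rceil$, cooperating miners who may append empty blocks attain the smaller of the first bound and $m/(1+\beta\log m)$, up to a constant factor (Theorem 3).
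4. For every $\epsilon>0$ and sufficiently small constant $\beta$, such miners attain throughput $\Omega(m)$ with $T=\lceil m^{1+\epsilon}\rceil$ (Theorem 4).

For constant $\beta$, the duration $s\log s$ can thus be improved by at most a factor $O(\log^2m)$. At throughput $\Omega(m)$ it cannot be attained at all. We also find how weak the adversary must be for the conflict-free behaviour to return: throughput $\Omega(m)$ with duration $O(\log m)$ is possible exactly when it mines $O(\sqrt m\log m)$ blocks per round.

The lower bound has a simple cause. LWD compares blocks in pairs, so one adversarial chain can support order $\beta m$ double spends at once. A transaction is unsafe until it has order $\beta m$ descendants. To bring $s$ transactions per round to that level using $m$ blocks, a typical block must descend from order $\beta s$ unsafe transactions. If the adversary double spends at random times, however, a block that descends from many more than $T/\beta$ recent unsafe transactions is unlikely to survive one round.

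These results do not contradict the conflict-free bound of [3]. They are also specific to LWD, and we make no claim about ledgers that resolve conflicts differently.

## 2 Related Work

The DAG structure comes from Popov's tangle [11], whose equilibria were studied by Popov, Saa and Finardi [12]. Popov [11] and Müller et al. [10] give logarithmic estimates for the time until new blocks descend from a given block under uniform selection of leaves. Dey and Gopalan [5] and Feng, King and Duffy [6] prove one-endedness, a form of eventual confirmation, for random attachment with delays. These analyses do not involve conflicts.

The ingredients of our attack are known. Outweighing a payment with a chain of one's own blocks is the parasite chain attack [11], analysed by Cullen et al. [4]. Müller et al. [10] observe that honest transactions are lost when they refer to a transaction that is later rejected, and they add a second type of reference to rescue them. Amores-Sesar, Cachin and Tedeschi [1] use dependence on conflicting transactions to delay acceptance in Avalanche. Zhou, Xiao and Qin [14] study invalid blocks that waste the work of their honest descendants in a linear blockchain.

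These works concern particular protocols. To our knowledge, no earlier work bounds the resulting trade-off for all attachment rules. Brandenberger et al. [2] study the removal of errors from DAGs grown by a broad family of random rules, but their errors can be found by checking, whereas a future double spend cannot. Wu et al. [13] study a different security–performance trade-off, caused by network congestion.

### 2.1 Two Treatments of Conflicts

**References as endorsements.** In [3, 11], a block vouches for all its ancestors and falls with any of them. This is our setting.

**References as acknowledgements.** In inclusive protocols [9], a block remains in the ledger even if a transaction in its past is rejected. Our results quantify what such a design avoids.

## 3 The Abstract Model

In [3], a system is a quadruple $(\mathcal A,\mathcal C,\mathcal R,\mathcal E)$ of rules for appending, checking, rewarding and eliminating conflicts. We fix $\mathcal E$ to be LWD and leave the miners' choices free. Logarithms are binary unless marked otherwise.

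There are $m$ honest miners, a genesis block and an unlimited pool of transactions. A block holds at most one transaction and refers to one or two *parents*. A block is *live* until it is abandoned, and only live blocks may be chosen as parents.

Let $0<\beta\le1/4$ and $a=\lfloor\beta m\rfloor$. Each pool transaction is a *bait*, meaning that the adversary can double spend it, independently with probability $\beta$. The adversary knows the baits. The miners learn about them only through its actions. Each round has three steps.

1. Every honest miner appends at most one block, with parents from earlier rounds.
2. The adversary sees these blocks and appends at most $a$ blocks, which may refer to one another. Each may double spend one bait, and then conflicts with the honest blocks holding that bait. There are no other conflicts.
3. In each conflict, the block with fewer descendants is abandoned permanently, together with its descendants.

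Moving last and chaining within a round are the usual powers of a proof-of-work adversary [7]. Ours cannot save blocks for later rounds. Our proofs do not depend on how ties are broken, or on whether abandoned descendants are counted. Honest miners never include a transaction that has been double spent, but may include any other transaction again.

A *policy* is any joint strategy of the honest miners. It may be randomized, adaptive and centrally coordinated. In particular, any equilibrium of any reward scheme is a policy, provided that the miners obey the rules above.

**Definition 1 (Verification).** A block *covers* the pool transactions held by itself and its ancestors. A miner has *verified* a transaction once it has appended a block covering it. A transaction is *confirmed* once all $m$ honest miners have verified it.

This is the verification rule of [3] with unlimited depth.

**Definition 2 (Finality-duration).** A transaction first included in round $t$ is *$T$-timely* if it is confirmed by round $t+T-1$.

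**Definition 3 (Throughput).** A policy has throughput $s$ with finality-duration $T$ if, against every adversary,
$$\liminf_{N\to\infty}\frac1N\,\mathbb E\big[\text{number of $T$-timely transactions confirmed by round }N\big]\ge s.$$
We write $S(m,\beta,T)$ for the supremum of such $s$ over all policies. *Full scalability* means throughput $\Omega(m)$.

Clearly $S\le m$, and $S$ is nondecreasing in $T$. It is nonincreasing in $\beta$, since an adversary can ignore some of its baits and mining power. A policy need not confirm every transaction it includes, which makes the impossibility results stronger.

## 4 Impossibility Results

**Theorem 1.** *There is an absolute constant $C$ such that, for all sufficiently large $m$, all $\beta\in(0,1/4]$ and all $T\ge1$,*
$$S(m,\beta,T)\le \frac{C\,T}{\beta^2}\log\Big(2+\frac{\beta m}{T}\Big).$$

**Theorem 2.** *Fix $\beta\in(0,1/4]$. For all sufficiently large $m$ and all $T\le m^{1+\beta/60}$,*
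$$S(m,\beta,T)\le\frac{7m}{\beta\log m}.$$

Both theorems use the same adversary, with different values of a threshold $g\ge1$. In constructing it we assume that $\beta\ge m^{-1/2}$, $T\le m^2$ and $m$ is large. Put
$$r=\lfloor a/3\rfloor,\qquad \rho=\frac{r}{2mT}.$$
Then $\beta m/4\le r\le\beta m/3$ and $6T/\beta\le1/\rho\le8T/\beta$.

### 4.1 The Adversary

**Hidden bits.** Each transaction $x$ has *timer bits* $\xi_{x,0},\dots,\xi_{x,T-1}$, each equal to 1 with probability $\rho$. It also has a *reserve bit* $\zeta_x$, equal to 1 with probability $\beta/2$. All bits are independent.

The probability that $x$ has a nonzero bit is at most $\rho T+\beta/2\le\beta$. The adversary can therefore generate the bits so that only baits have nonzero bits. It gives a bait each nonzero vector $v$ with probability $\Pr(v)/\beta$, and uses the zero vector in all other cases.

The adversary reads each bit at most once and uses no other private information. Hence an unread bit is always independent of the execution so far.

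**Weights.** The *support* of $x$ is the number of honest blocks, live or not, that cover $x$. A transaction becomes *active* when it is first included. It becomes permanently inactive at the first of these events:

- its support reaches $r$, which is checked just after step 1;
- its $T$-th round ends;
- the adversary *revokes* it, by double spending it;
- the adversary *concedes* it, by deciding to ignore it from then on.

The *weight* $w(Y)$ of a block $Y$ is the number of active transactions it covers. The weight of a block never increases.

**The two phases.** In step 2, the adversary chooses its revocations as follows. When it decides to revoke $x$, it immediately regards all blocks covering $x$ as abandoned.

*Timer phase.* For every active $x$, read $\xi_{x,j}$, where $j$ is the number of rounds since $x$ was first included. If at most $r$ of these bits equal 1, revoke the corresponding transactions. Otherwise concede all active transactions.

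*Probing phase.* Repeat the following while some live block has weight greater than $g$ and this phase has made fewer than $r$ revocations.

1. Let $Y_0$ be a live block of largest weight.
2. While $w(Y_i)\ge2$, let $Y_{i+1}$ be a parent of $Y_i$ of largest weight.
3. The path ends at a block of weight 1. Let $x$ be the active transaction it covers.
4. Read $\zeta_x$. Revoke $x$ if $\zeta_x=1$, and concede $x$ otherwise.

Since $2\le w(Y_i)\le1+2w(Y_{i+1})$, we have
$$w(Y_{i+1})\ge\max\{1,\,w(Y_i)/3\}.\tag{1}$$
So the path does end at weight 1. All its blocks are live and cover $x$, and revoking $x$ abandons them all. The phase terminates because each iteration makes a transaction inactive.

Finally, the adversary appends a chain of $a$ blocks to the genesis. The first blocks of this chain double spend the at most $2r$ revoked transactions, so each of them has at least $a-2r\ge r$ descendants. An honest block holding a revoked transaction has fewer than $r$ descendants, since no adversarial block descends from it. Every revocation therefore succeeds under LWD. Note also that adversarial blocks have weight 0.

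### 4.2 Analysis

Fix any policy. Let $W_t$ be the largest weight of a live block after the probing phase of round $t$, with $W_0=0$. Let $R_N$ be the number of revocations in the probing phases of the first $N$ rounds. These two quantities control the throughput.

**Lemma 1.** *The expected number of $T$-timely transactions confirmed by round $N$ is at most*
$$N+\frac2\beta\,\mathbb E R_N+\frac4\beta\sum_{t=1}^N\big(1+2\,\mathbb E W_{t-1}\big).$$

*Proof.* We first count the conceded transactions. At most $mT$ transactions are active at once. So the number of timer bits equal to 1 in a round is dominated by a binomial variable of mean $r/2$. By the Chernoff bound, it exceeds $r$ with probability at most $e^{-r/6}$. A timer phase thus concedes at most $mTe^{-r/6}\le1$ transactions in expectation.

Conditional on the past, each probe is a revocation with probability $\beta/2$. The expected number of probes is therefore $(2/\beta)\,\mathbb E R_N$. This accounts for the first two terms.

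Now let $x$ be timely and not conceded. It was not revoked, because the support of a revoked transaction stays below $r$ forever. So $x$ stayed active until its support reached $r$. It therefore contributed to the weights of at least $r$ honest blocks when they were appended. A block appended in round $t$ has initial weight at most $1+2W_{t-1}$. Hence there are at most $(m/r)\sum_{t\le N}(1+2W_{t-1})$ such transactions, and $m/r\le4/\beta$. ∎

Next we show that the timers make heavy blocks rare.

**Lemma 2.** *We have $\mathbb E R_N\le Nm/(e^{\rho g}-1)$. Moreover, if $h\ge g$ and $e^{\rho h}\ge2$, then for every $t$,*
$$\mathbb E\,(W_t-h)^+\le\frac{8}{\beta\rho}\,e^{-\rho h}.$$

*Proof.* For $z>0$, let $H_t(z)$ count the live blocks of weight greater than $z$ after the timer phase of round $t$.

Consider the block appended by a given miner in round $t-j$. If it is counted, then it had weight greater than $z$ at the start of each of the last $j+1$ timer phases. In each of these phases, the bits read for all its active transactions were 0. Otherwise the block would have been abandoned, or its weight would have dropped to 0. Conditional on the past, it passes one such phase with probability at most $e^{-\rho z}$. Therefore
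$$\mathbb E H_t(z)\le m\sum_{j\ge0}e^{-\rho z(j+1)}=\frac{m}{e^{\rho z}-1}.$$

Each revocation in the probing phase abandons a different block counted by $H_t(g)$. This gives the first statement.

Suppose that $W_t>z\ge g$. Then the probing phase stopped because it had made $r$ revocations, and each of them abandoned a block of weight greater than $z$. So $H_t(z)\ge r$. For $z\ge h$, Markov's inequality gives
$$\Pr(W_t>z)\le\frac{m}{r(e^{\rho z}-1)}\le\frac8\beta\,e^{-\rho z}.$$
Integrating over $z\ge h$ proves the second statement. ∎

*Proof of Theorem 1.* If $T>\beta^2m$, the bound follows from $S\le m$. So assume $T\le\beta^2m$, which also gives $\beta\ge m^{-1/2}$. Take
$$g=\rho^{-1}\ln(2+\beta m/T).$$
Lemma 2, with $h=g$, gives $\mathbb E R_N\le NT/\beta$ and
$$\mathbb E W_t\le g+\frac8{\beta\rho}\cdot\frac{T}{\beta m}\le g+\frac8\rho=O(g).$$
By Lemma 1, the throughput is at most $1+2T/\beta^2+O(g/\beta)$. The theorem follows because $1/\rho\le8T/\beta$. ∎

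For Theorem 2 we take a much lower threshold. The miners may then overwhelm the probing phase in some rounds. The next lemma shows that they cannot exceed the threshold by a large factor very often.

**Lemma 3.** *Let $b=\lceil8/\beta\rceil$ and $g_i=3^{bi}g$. In every execution, the number $N_i$ of rounds $t\le N$ with $W_t>g_i$ is at most $2^{-i}N$.*

*Proof.* Consider a round $t$ with $W_t>g_{i+1}$. Its probing phase made $r$ revocations, each starting from a block $Y_0$ of weight greater than $3^bg_i$. By (1), each of them abandoned at least $b$ honest blocks whose weight at that moment exceeded $g_i$.

Let $Y$ be such a block, appended in round $t'\le t$. If $t'<t$, then $Y$ was live after the probing phase of round $t'$, and its weight then exceeded $g_i$. So $W_{t'}>g_i$. If $t'=t$, the same inequality holds by the choice of $t$.

All these blocks were thus appended in rounds counted by $N_i$, and each is abandoned only once. Hence $rbN_{i+1}\le mN_i$. Since $rb\ge2m$, we get $N_{i+1}\le N_i/2$. ∎

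*Proof of Theorem 2.* By monotonicity we may take $T=\lfloor m^{1+\beta/60}\rfloor$. Let $g=\sqrt m$. By (1), every revocation in a probing phase abandons at least $\log_3g$ honest blocks. There are at most $mN$ honest blocks, so
$$R_N\le \frac{2mN}{\log_3m}.$$

Let $i=\lfloor(\log_3m)/(4b)\rfloor$. Then $g_i\le m^{3/4}$. Since $b\le8.25/\beta$, we also have $2^{-i}\le2m^{-\beta/53}$. Let $h=3\rho^{-1}\ln m$, which is at least $g$. For every $t$,
$$W_t\le g_i+h\,\mathbf 1[W_t>g_i]+(W_t-h)^+.$$
Lemmas 2 and 3 now give, uniformly in $N$,
$$\frac1N\sum_{t\le N}\mathbb E W_t\le m^{3/4}+2m^{-\beta/53}h+\frac{8}{\beta\rho m^3}=o\Big(\frac m{\log m}\Big),$$
because $h=O(m^{1+\beta/60}\log m)$. By Lemma 1, the throughput is at most $(4\log3+o(1))\,m/(\beta\log m)$, and $4\log3<7$. ∎

**Remark.** The proofs use only that a confirmed transaction has support at least $r$. Both theorems therefore hold for the $\alpha$-partial verification of [3], where $\alpha m$ verifiers suffice, with $\beta$ replaced by $\min\{\alpha,\beta\}$.

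## 5 Meeting the Bounds

We now show that Theorems 1 and 2 give the right order of growth. The policies in this section assign roles to the honest miners and use empty blocks. We do not claim that they are equilibria.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $m$, all $\beta\in(0,1/4]$ and all $T\ge400\lceil\log m\rceil$,*
$$S(m,\beta,T)\ge c\,\min\Big\{\frac{T}{\beta^2}\log\Big(2+\frac{\beta m}T\Big),\ \frac{m}{1+\beta\log m}\Big\}.$$

Our policies never refer to an adversarial block, and they include each transaction at most once. So an honest block is abandoned only when a transaction it covers loses to a double spend.

A double spend is judged in the round in which it appears, when it has at most $a-1$ descendants. Call an honest block *locked* if at least $a$ empty honest blocks have it as their only parent. A locked block and its ancestors are never abandoned.

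### 5.1 Construction

Let $L=\lceil\log m\rceil$. We first assume
$$\beta\ge m^{-1/2},\qquad 400L\le T\le\frac{\beta m}{4L}.\tag{2}$$
Put
$$u=\frac{\beta m}T\ge4L,\qquad\tau=\lfloor T/2\rfloor,\qquad\sigma=\Big\lfloor\frac1{2\beta}\Big\rfloor,\qquad n=\Big\lfloor\frac{\sigma\tau}8\Big\rfloor.$$
We also need three powers of two:

- $q$ is the largest one not exceeding $\min\{\tfrac14\log u,\ u/(4L)\}$;
- $M=2^D$ is the smallest one that is at least $qL$;
- $G$ is the largest one not exceeding $\min\{q\tau/(200\beta),\ u\tau/16\}$.

Since $q\le L$, we have $q^2\le M<2qL$. For large $m$ we also have $M\le G\le m/2$. Indeed, $q\tau/(400\beta)\ge2qL$ and $u\tau/32\ge\sqrt m/96\ge2L^2$, while $u\tau/16\le m/2$.

The policy runs in epochs of $T$ rounds. It forms $n$ *teams*, each with $\lceil u\rceil$ *builders* and $\lceil u\rceil$ *mergers*, and it keeps $\sigma a$ further miners for locking. This uses at most $m/8+m/2$ miners. In each epoch, every team takes $G$ fresh transactions and tries to get many of them covered by one locked block.

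**Building.** A team maintains $M$ complete binary trees of *positions*. Each tree has $G/M$ bottom positions, and each bottom position is assigned one of the team's transactions. A position is *filled* while it holds a live block. An unfilled position is *ready* if it is at the bottom, or if both positions directly below it are filled.

In each round the builders fill as many ready positions as they can. A bottom position receives a block that refers to the genesis and holds the assigned transaction. If that transaction has been double spent, the block is left empty. Any other position receives an empty block that refers to the two blocks directly below it.

A *hit* is the abandonment of a bottom block. It can vacate only positions on the path from that block to the root, of which there are at most $L$. A filled root covers all transactions of its tree, except possibly some that have been double spent.

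**Merging.** For each $t=2L,\dots,2L+\tau-1$, the team starts *attempt $t$* from the roots that are filled at the end of round $t$. The attempt merges them in $D$ rounds. It builds many alternative blocks, so that each hit costs only a small part of the result.

For $0\le d\le D$, let
$$c_d=\max\{2^d,\ q\,2^{\lfloor d/2\rfloor}\}.$$
These are nondecreasing powers of two, with $c_D=M$ and $\sum_d1/c_d\le4/q$. Divide the index set $[M]$ of the trees into $2^d$ equal intervals, called *$d$-segments*, and into $c_d$ equal intervals, called *$d$-cells*. A *$d$-set* is a union of $d$-cells inside one $d$-segment.

For $d=D,D-1,\dots,0$, the attempt maintains a set $V_d\subseteq[M]$ with the following property.

> At the end of round $t+D-d$, every $d$-set $U$ has a live block $Y_{d,U}$ that covers exactly what the starting roots indexed by $U\cap V_d$ cover.

Initially $V_D$ indexes the filled roots, and each $Y_{D,U}$ is a root or the genesis.

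For $d<D$, every $d$-set $U$ splits into two $(d+1)$-sets $U'$ and $U''$, one in each half of its segment. In round $t+D-d$, for every nonempty $d$-set $U$, a merger appends an empty block $Z_U$ that refers to $Y_{d+1,U'}$ and $Y_{d+1,U''}$. Let $Z_\emptyset$ be the genesis. After the adversary moves, let $X$ be the union of the $d$-cells that contain a tree hit in this round. Set
$$V_d=V_{d+1}\setminus X,\qquad Y_{d,U}=Z_{U\setminus X}.$$
This block covers nothing from a tree hit in this round, so it is live. Since $(U\setminus X)\cap V_{d+1}=U\cap V_d$, the property is preserved. The *output* of the attempt is $Y_{0,[M]}$.

There are enough mergers for all attempts. In any round, at most one attempt is at each level $d$. A $d$-segment has one cell if $2^d\ge q^2$, and at most $q$ cells otherwise. So the number of blocks needed in a round is at most
$$M+q^22^q\le u/2+u^{3/4}\le u.$$

**Locking.** If an output covers at least $G/4$ transactions, its team requests a lock in the next round. The locking miners serve as many requests as possible, up to $\sigma$ per round. A served team stops working, and unserved requests expire.

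All requests are made by round $\tau+3L$. The miners then join the locked blocks by a binary tree of empty blocks, which takes at most $L$ rounds. In one more round, every miner refers to the root of this tree. Since $\tau+4L+1\le T$, every transaction covered by a locked output is $T$-timely, and it is never abandoned.

### 5.2 Scalability and Finality-duration Analysis

The main step is to show that the adversary has too few baits to spoil every attempt.

**Lemma 4.** *If at most $2\beta G$ of a team's transactions are baits, then one of its outputs is locked, whatever the adversary does.*

*Proof.* Let $B\le2\beta G$ be the number of baits, and suppose that the team is never served. Let $\kappa_j$ be the number of its hits in round $j$ of the epoch, so that $\sum_j\kappa_j\le B$. The *window* of attempt $t$ consists of rounds $t-2L+1,\dots,t$. We discard three kinds of attempts.

First, call a round *busy* if all the team's builders append a block. In total they append at most $2G+BL$ blocks, so at most $(2G+BL)/u$ rounds are busy. Discard the attempts whose window has more than $L$ busy rounds. A round lies in at most $2L$ windows, so the number discarded is at most
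$$\frac{2(2G+BL)}u\le\frac{4G}u+\frac{B}{2q}.$$

Second, define
$$\lambda_t=\frac1M\sum_{j=t-2L+1}^{t}\kappa_j+\sum_{d=0}^{D-1}\frac{\kappa_{t+D-d}}{c_d}.$$
Summing over all attempts gives $\sum_t\lambda_t\le B(2L/M+4/q)\le6B/q$. Discard the at most $24B/q$ attempts with $\lambda_t>1/4$.

Third, discard attempt $t$ if $\sigma$ requests are served in round $t+D+1$. Each team is served at most once, so this removes at most $n/\sigma\le\tau/8$ attempts.

By the choice of $G$, the total number discarded is at most
$$\frac{25B}q+\frac{4G}u+\frac\tau8\le\frac\tau4+\frac\tau4+\frac\tau8<\tau.$$

Let $t$ be a remaining attempt. Its window has at least $L$ rounds that are not busy, and in each of them all ready positions are filled. In a tree with no hit during the window, each such round completes the lowest incomplete level, if there is one. A tree has at most $L$ levels, so the root of such a tree is filled at the end of round $t$. Hence $1-|V_D|/M$ is at most the first sum in $\lambda_t$.

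At level $d$, each hit removes at most one cell, which is a $1/c_d$ fraction of the trees. It follows that $|V_0|\ge(1-\lambda_t)M\ge3M/4$. The output therefore covers at least $3G/4-B\ge G/4$ transactions.

The team then requests a lock in round $t+D+1$. Fewer than $\sigma$ requests are served in that round, so all requests are served. This is a contradiction. ∎

*Proof of Theorem 3.* Assume (2). By Markov's inequality, each team satisfies the hypothesis of Lemma 4 with probability at least $1/2$. The throughput is therefore at least $nG/(8T)$. Since $n=\Omega(T/\beta)$, this is
$$\Omega\Big(\frac G\beta\Big)=\Omega\Big(\min\Big\{\frac{qT}{\beta^2},\,m\Big\}\Big)=\Omega\Big(\min\Big\{\frac{T\log u}{\beta^2},\ \frac{m}{\beta L},\ m\Big\}\Big),$$
which is the claimed bound.

It remains to remove (2). If $\beta\ge m^{-1/2}$ and $T>\beta m/(4L)$, use the policy for $T'=\lfloor\beta m/(4L)\rfloor$, which is at least $400L$ for large $m$. Its throughput is $\Omega(\min\{m/(\beta L),m\})$, as required. If $\beta<m^{-1/2}$, use the policy for $\beta'=m^{-1/2}$, whose throughput is $\Omega(m)$. ∎

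Combining the three theorems gives the trade-off.

**Corollary 1.** *In the model of Section 3, the following hold as $m\to\infty$.*

*(a) For each fixed $\beta\in(0,1/4]$ there is $c_\beta>0$ such that, for $\log^2m\le s\le c_\beta m/\log m$, the least finality-duration that allows throughput $s$ is $\Theta\big(s/\log(m/s)\big)$. For $s>7m/(\beta\log m)$, no duration up to $m^{1+\beta/60}$ suffices.*

*(b) Full scalability with finality-duration $O(\log m)$ is possible if and only if $\beta m=O(\sqrt m\log m)$.*

*Proof.* For (a), let $\gamma>0$ be a constant and $T=\lceil\gamma s/\log(m/s)\rceil$. In the stated range, $T\ge\gamma\log m$ and $m/s\to\infty$. Hence $T\log(2+\beta m/T)=(\gamma+o(1))s$. Apply Theorem 1 with small $\gamma$ and Theorem 3 with large $\gamma$. The last sentence is Theorem 2.

For (b), Theorem 1 with $T=O(\log m)$ gives $S=O(\log^2m/\beta^2)$, which proves necessity. For sufficiency, we may assume by monotonicity that $\beta m=\Theta(\sqrt m\log m)$. Theorem 3 with $T=400L$ then gives $S=\Omega(m)$. ∎

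### 5.3 Full Scalability

Finally, we show that the restriction on $T$ in Theorem 2 cannot be dropped.

**Theorem 4.** *For every $\epsilon>0$ there are constants $\beta,c>0$ such that $S(m,\beta,\lceil m^{1+\epsilon}\rceil)\ge cm$ for all sufficiently large $m$.*

*Proof.* Choose a power of two $K\ge4$ with $2/(\log K-1)<\epsilon$, and let $\beta=1/(32K)$. Put
$$P_j=m(2K)^j,\qquad\tau_j=8K(2K)^j.$$
Let $J$ be the largest integer with $(K/2)^J\le m/8$. For $0\le j\le J$ we have $a\tau_j\le P_j/4$ and $K^{2j}\le P_j/8$.

Call a family of blocks *disjoint* if no transaction is covered by two of them. The adversary can destroy at most $a$ members of a disjoint family per round. Call a block *sealed* once all $m$ miners have appended an empty block whose only parent is that block, or is one common descendant of it. The transactions it covers are then confirmed and are never abandoned.

**Claim 1.** *For $0\le j\le J$, given $P_j$ disjoint live blocks, the miners can seal $K^{2j}$ of them within $\tau_j$ rounds.*

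For $j=0$, all miners refer to one of the blocks. For $j\ge1$, repeat the following $K$ times.

1. Among the given blocks that are live and unmarked, form $\lfloor5P_j/(8K)\rfloor$ groups of size $K$.
2. Join each group by a binary tree of empty blocks.
3. Apply the claim for $j-1$ to $P_{j-1}$ of the surviving roots. This seals $K^{2j-2}$ roots. Mark the $K^{2j-1}$ given blocks in their groups.

Working level by level, step 2 takes at most $P_j/m+\log K\le2(2K)^j$ rounds. During that time at most $P_j/(16K)$ groups lose a member, and we drop those groups. The number of surviving roots is at least
$$\frac{5P_j}{8K}-1-\frac{P_j}{16K}\ge\frac{P_j}{2K}=P_{j-1},$$
so step 3 is possible.

The total time is at most $K\big(2(2K)^j+\tau_{j-1}\big)\le\tau_j$. Throughout, at most $P_j/4$ given blocks are destroyed and at most $P_j/8$ are marked, so step 1 is always possible. At the end, $K^{2j}$ blocks are marked, and all of them are sealed. This proves the claim.

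An epoch begins with $2(2K)^J$ rounds in which every miner attaches a block with a fresh transaction to the genesis. At least $P_J$ of these blocks survive, and we apply Claim 1 to them. The epoch lasts at most $9K(2K)^J$ rounds. By the maximality of $J$, it confirms at least $K^{2J}\ge m(2K)^J/(4K)$ transactions. The throughput is thus at least $m/(36K^2)$.

Finally, $(K/2)^J\le m$ implies $(2K)^J\le m^{1+2/(\log K-1)}$. For large $m$ the epoch is therefore shorter than $m^{1+\epsilon}$. ∎

**Remark.** For constant $\beta$, the trade-off has a jump. As the throughput grows from a small multiple of $m/\log m$ to a large one, the required finality-duration rises from order $m/(\log m\log\log m)$ to more than $m^{1+\beta/60}$.

## 6 Conclusion

We have determined how far the trade-off of Chen et al. can be improved when their conflict rule faces a double-spending adversary of constant relative power. For throughput between $\log^2m$ and a small multiple of $m/\log m$, the optimal finality-duration is $\Theta(s/\log(m/s))$. Full scalability needs a duration polynomially larger than $m$. No choice of rewards or of parents avoids these bounds.

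Two questions remain. We do not know the exact exponent of the duration at full scalability, which lies between the bounds of Theorems 2 and 4. We also do not know whether the throughput of Theorem 3 can be reached without empty blocks, or in an equilibrium of uncoordinated miners.
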